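# How Much Shelf Life Can the Least Eigenvalue Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the perishable public goods game of Ramachandran and Chaintreau, users search for content that expires and share it with their neighbors. On an undirected network with least eigenvalue $-\mu$, the equilibrium is known to be unique when the shelf life is below an explicit value $\hat\tau(\mu)$. We determine how far this guarantee can be extended.

For every integer $\mu\ge25$ we find the best possible threshold, up to a relative error exponentially small in $\mu$. For quadratic costs it is $(1+\mu^{-1/2}+O(1/\mu))\,\hat\tau$. The networks that match it are built from Hamming graphs, and they return to a unique equilibrium when content is sufficiently long-lived. For regular networks of any degree and any $\mu>1$, uniqueness persists up to $e^{\mu/(2\mu-2)}\hat\tau$, which is exactly optimal for integer $\mu$. The results hold, with adjusted exponents, for all the polynomial costs of the model.

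## 1. Introduction

A user who finds a story worth reading also finds it for her neighbors, and so gives them a reason to search less. When stories expire quickly, this effect is weak and the network determines everyone's effort. When they last longer, the same network may support several divisions of labor, and its structure no longer tells us who contributes.

Ramachandran and Chaintreau [1] made the first statement precise. Let effort $y$ cost $y^{\alpha+1}/(\alpha+1)$, and let the adjacency matrix have least eigenvalue $-\mu<-1$. They proved that the equilibrium is unique whenever the shelf life satisfies

$$\tau<\hat\tau(\mu)=\Big(\frac{\alpha}{\mu-1}\,e^{1/(\mu-1)}\Big)^{\alpha/(\alpha+1)}.$$

Their argument gives every best response its steepest possible slope, which occurs only when a user receives nothing from her neighbors. Interacting users are never in that position, so there should be room for improvement. Indeed, regular bipartite networks, the natural candidates for a worst case, miss the bound by a constant factor. Can the bound be raised by that factor? If not, which networks prevent it?

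We answer these questions for finite, simple, undirected networks.

1. **The best spectral threshold.** For $\mu\ge25$ we prove uniqueness up to an explicit shelf life
$$\Big(1+\frac{2\alpha}{\alpha+1}\,\mu^{-1/2}+O(1/\mu)\Big)\hat\tau(\mu).$$
For integer $\mu\ge 25$, increasing it by a factor $1+O(e^{-\mu/2})$ already allows a network with two stable equilibria (Sections 2, 4.1 and 4.2).

2. **Multiplicity can be temporary.** Each of these networks has a unique equilibrium again for all sufficiently long shelf lives (Section 4.2).

3. **Bounded degrees help little.** If degrees are at most $\Delta$, the optimal threshold has the same expansion, with $\mu$ replaced inside the parentheses by $\min\{\mu,\ln(\Delta/\mu)\}$, as this minimum grows (Section 4.3).

4. **Equal degrees give a constant factor.** On every regular network with $\mu>1$, uniqueness holds up to $\exp\big(\frac{\alpha}{\alpha+1}\frac{\mu}{\mu-1}\big)\hat\tau(\mu)$. For integer $\mu$ this is exactly optimal (Section 4.4).

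We know of no earlier improvement of the guarantee in [1] as a function of the least eigenvalue, and of no earlier example that approaches it.

## 2. Which networks lose uniqueness first?

To approach $\hat\tau$, a network needs users who receive almost nothing from their neighbors and yet take part in a strong feedback loop. Their neighbors must therefore exert little effort while reacting strongly to them. The following networks achieve this without lowering the least eigenvalue.

**Definition 1.** Let $k,m,N\ge2$ be integers. A *point* is an element of $\{1,\dots,N\}^k$. A *line* is a set of $N$ points obtained by fixing all coordinates but one. In the network $\Gamma(k,m,N)$, two points are adjacent if they share a line. Each line also has $m$ *satellites* of its own, adjacent to all points of that line and to nothing else.

The network is connected, and its points induce a Hamming graph. A satellite sees one line, whereas a point sees $k$ lines and $km$ satellites.

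**Lemma 1.** *If $k\le m$, then $\lambda_{\min}(\Gamma(k,m,N))\ge-m$, with equality when $k=m$.*

*Proof.* Split a vector $z$ into its parts $z_{\rm pt}$ and $z_{\rm sat}$. Let $a_\ell$ and $b_\ell$ be its sums over the points and over the satellites of line $\ell$. The adjacency matrix $A$ satisfies

$$z^\top Az=\sum_\ell(a_\ell^2+2a_\ell b_\ell)-k\|z_{\rm pt}\|^2. \tag{1}$$

By Cauchy–Schwarz,

$$\sum_\ell a_\ell^2\le kN\|z_{\rm pt}\|^2,\qquad \sum_\ell b_\ell^2\le m\|z_{\rm sat}\|^2. \tag{2}$$

Since $a^2+2ab\ge-b^2$, we get $z^\top Az\ge-m\|z\|^2$. A point and its $km$ satellites induce a star with least eigenvalue $-\sqrt{km}$. Interlacing gives equality when $k=m$. ∎

The parameter $N$ is thus free, and we will tune it to make the feedback loop bistable.

## 3. The perishable public goods game

### 3.1 Best response

As in [1], fix $\alpha>0$. User $i$ chooses $y_i\ge0$ and receives

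$$1-\exp\Big(-\tau\Big(y_i+\sum_{j\sim i}y_j\Big)\Big)-\frac{y_i^{\alpha+1}}{\alpha+1}.$$

We rescale effort and shelf life, writing

$$x_i=\frac{\tau y_i}{\alpha},\qquad T=\frac{\tau^{(\alpha+1)/\alpha}}{\alpha},\qquad g_i=\sum_{j\sim i}x_j,\qquad h(x)=x+\ln x.$$

The utility is strictly concave in $y_i$, with positive derivative at $0$. Nash equilibria are therefore exactly the positive solutions of

$$h(x_i)+g_i=\ln T\qquad\text{for all } i. \tag{3}$$

The best response is $W(Te^{-g_i})$, where $W$ is the Lambert function.

Throughout, $\kappa=\mu-1$. The threshold of [1] becomes $\hat T(\mu)=e^{1/\kappa}/\kappa$, so $\ln(\mu\hat T)=O(1/\mu)$. A factor $c$ in $T$ corresponds to a factor $c^{\alpha/(\alpha+1)}$ in $\tau$.

### 3.2 Stable equilibria

At an equilibrium $x$, put

$$d_i=1+1/x_i,\qquad H=A+\operatorname{diag}(d_i).$$

We call $x$ *stable* if $H$ is positive definite. The dynamics $\dot x_i=W(Te^{-g_i})-x_i$ has Jacobian $-\operatorname{diag}(d_i)^{-1}H$ at $x$. Our notion is therefore linear stability under continuous-time best response.

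The next lemma is the standard index argument; see [9].

**Lemma 2.** *An equilibrium exists. If every equilibrium is stable, there is exactly one.*

*Proof.* On a network with $n$ users, let $F_t(w)=w-(\ln T)\mathbf 1+t(I+A)e^w$ for $t\in[0,1]$, with the exponential taken coordinatewise. All zeros lie in $[\ln T-nT,\ln T]^n$. On a larger open box, $F_1$ thus has the same Brouwer degree as $F_0$, namely $1$.

The zeros of $F_1$ are the logarithms of the equilibria, and its Jacobian at such a zero is $H\operatorname{diag}(x_i)$. Each stable equilibrium contributes $+1$ to the degree. ∎

## 4. Uniqueness and multiplicity

### 4.1 A longer range of uniqueness

For $q>1/\kappa$, define $p(q)>0$ by $(1+1/p)(1+1/q)=\mu$. Our threshold is

$$\boxed{\;T^*(\mu)=\min_{q>1/\kappa}\;p(q)\,e^{\,p(q)+q/\mu}.\;} \tag{4}$$

The minimum exists because the expression diverges at both ends of the range.

**Lemma 3.** *Let $\mu\ge25$, and let $q$ attain the minimum in (4). Then $\sqrt\mu-\frac12<q<\sqrt\mu$ and $\ln(\mu T^*)<\frac12$. Moreover,*

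$$(1+q)^2(1+1/x)\ \ge\ \mu q^2+\mu^2\big(\ln T^*-h(x)\big)\qquad\text{for all }x>0, \tag{5}$$

*and*

$$\ln(T^*/\hat T)=2/\sqrt\mu+O(1/\mu). \tag{6}$$

*Proof.* Write $p=p(q)$. Since $p'(q)=-p(1+p)/(q(1+q))$, stationarity gives

$$q(1+q)=\mu(1+p)^2. \tag{7}$$

In particular $q>\sqrt\mu-\frac12$.

Let $\sigma=\mu^{-1/2}\le\frac15$ and $p_0=p(\sqrt\mu)$. Then $1/(\mu p_0)=1/(1+\sigma)-\sigma^2>0.79$, so $p_0<1.27\sigma^2<\sigma/3$. If $q\ge\sqrt\mu$, then $p\le p_0$ and $\mu(1+p)^2<\mu(1+\sigma)\le q(1+q)$, contradicting (7). Evaluating (4) at $\sqrt\mu$ gives

$$\ln(\mu T^*)<\ln1.27+0.051+0.2<\tfrac12.$$

Combining (7) with $\mu pq=(1+p)(1+q)$ gives $\mu^2p(1+p)=(1+q)^2$. The function $(1+q)^2(1+1/x)+\mu^2h(x)$ has derivative $\big(\mu^2x(1+x)-(1+q)^2\big)/x^2$, so it is minimized at $x=p$. Its value there is $\mu q(1+q)+\mu^2h(p)=\mu q^2+\mu^2\ln T^*$. This proves (5).

Finally, $\ln(\mu T^*)=\ln(1+1/q)+\ln(1+p)+p+q/\mu$, with $q=\sqrt\mu+O(1)$ and $p=O(1/\mu)$. This proves (6). ∎

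To prove stability, we treat large and small efforts separately. Given an equilibrium, partition the users into sets $R$ and $S$ such that $x_j<1/\mu$ on $S$. Thus $d_j>\mu$ on $S$. For $i\in R$, define

$$r_i=\frac1{x_i}\sum_{j\in R,\ j\sim i}x_j,\qquad s_i=\sum_{j\in S,\ j\sim i}x_j,$$

so that $g_i=r_ix_i+s_i$.

**Lemma 4.** *Suppose $\lambda_{\min}\ge-\mu$. For every $z$ supported on $R$ and every $j\in S$,*

$$|z^\top Az|\le\sum_{i\in R}r_iz_i^2, \tag{8}$$

$$(Az)_j^2\le g_j\sum_{i\in R,\ i\sim j}z_i^2/x_i, \tag{9}$$

$$(Az)_j^2\le\mu\sum_{i\in R,\ i\sim j}(\mu+r_i)z_i^2. \tag{10}$$

*Proof.* For (8), sum $2|z_iz_l|\le z_i^2x_l/x_i+z_l^2x_i/x_l$ over the edges inside $R$. Inequality (9) is Cauchy–Schwarz.

For (10), let $z'$ be the restriction of $z$ to the neighbors of $j$, and let $B=A+\mu I\succeq0$. Then $(Az)_j=e_j^\top Bz'$. Cauchy–Schwarz for the form $B$ bounds its square by $B_{jj}\,z'^\top Bz'$. Now use $B_{jj}=\mu$ and apply (8) to $z'$. ∎

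The bound (10) does not involve $g_j$. It limits the feedback that can pass through a user, however much content she receives.

**Lemma 5.** *Suppose $\lambda_{\min}\ge-\mu$, and that numbers $(c_i)_{i\in R}$ satisfy*

$$\sum_{j\in S}\frac{(Az)_j^2}{d_j-\mu}\le\sum_{i\in R}c_iz_i^2\qquad\text{for all $z$ supported on }R. \tag{11}$$

*If, for some $q>0$,*

$$(1+q)^2d_i>\mu q^2+(1+2q)r_i+c_i\qquad\text{for all }i\in R, \tag{12}$$

*then the equilibrium is stable.*

*Proof.* Write $z=z_R+z_S$ and $\theta=q/(1+q)$. We have

$$z^\top Az=(\theta z_R+z_S)^\top A(\theta z_R+z_S)+(1-\theta^2)z_R^\top Az_R+2(1-\theta)z_S^\top Az_R.$$

Apply the eigenvalue bound to the first term and (8) to the second:

$$z^\top Hz\ge\sum_{i\in R}\big(d_i-\mu\theta^2-(1-\theta^2)r_i\big)z_i^2+\sum_{j\in S}\Big((d_j-\mu)z_j^2+2(1-\theta)z_j(Az_R)_j\Big).$$

This is positive if $z_R=0$ and $z_S\ne0$. If $z_R\ne0$, complete the squares and use (11) to bound the last sum below by $-(1-\theta)^2\sum_R c_iz_i^2$. The resulting coefficient of each $z_i^2$ is positive by (12). ∎

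**Theorem 6 (Uniqueness up to $T^*$).** *Let $\mu\ge25$ be real. If $\lambda_{\min}\ge-\mu$ and*

$$\ln T\le\ln T^*(\mu)-e^{1-\mu},$$

*then the equilibrium is unique and stable.*

*Proof.* Take any equilibrium. Let $R=\{i:x_i\ge1/\mu\}$, let $\zeta=e^{-\kappa}$, and take $q$ from Lemma 3. By (3) and Lemma 3, every user satisfies

$$g_i<\tfrac12-\ln(\mu x_i). \tag{13}$$

We claim that, for $j\in S$ and $z$ supported on $R$,

$$\frac{(Az)_j^2}{d_j-\mu}=\frac{x_j(Az)_j^2}{1-\kappa x_j}\le(1+2\zeta)\,\mu x_j\sum_{i\in R,\ i\sim j}(\mu+r_i)z_i^2. \tag{14}$$

Put $X=\mu x_j<1$. If $X<\zeta$, then $1/(1-\kappa x_j)\le1+2\zeta$, and (14) follows from (10).

If $X\in[\zeta,1]$, then $\frac12-\ln X\le\mu-\kappa X$, since the inequality holds at both endpoints and its left side is convex. By (13), $g_j\le\mu(1-\kappa x_j)$. Now (14) follows from (9), because $1/x_i\le\mu$ on $R$.

Summing (14) over $j$ gives (11) with $c_i=(1+2\zeta)\mu s_i(\mu+r_i)$. For $i\in R$, (3) and (5) give

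$$(1+q)^2d_i-\mu q^2\ge\mu^2(g_i+\zeta)\ge\mu r_i+\mu^2s_i+\mu^2\zeta.$$

The left side of (12) therefore exceeds the right side by at least

$$\mu^2\zeta(1-2s_i)+r_i\big(\mu-1-2q-(1+2\zeta)\mu s_i\big).$$

By (13), $s_i<\frac12$, so the first term is positive. The second is nonnegative because $1+2q<0.44\mu$ and $(1+2\zeta)s_i<0.51$. Every equilibrium is thus stable by Lemma 5, and Lemma 2 gives uniqueness. ∎

### 4.2 Two stable equilibria just above the threshold

**Lemma 7.** *Let $8\le k\le m$ be integers and let $2\le q\le k/4$. Define $p$ by $(1+1/p)(1+1/q)=m$. If*

$$\ln T\ge h(p)+q/k+e^{-k/2},$$

*then $\Gamma(k,m,N)$ has at least two stable equilibria for some $N$ with $\ln N\le q+kmT-\ln T$.*

*Proof.* We reduce (3) to one equation, choose $N$ so that it has several roots, and then check stability against arbitrary perturbations.

*Reduction.* Give every point the effort $s/N$ and every satellite the effort $P(s)=W(Te^{-s})$. Then (3) holds at the satellites. It holds at the points exactly when $\Phi_N(s)=0$, where

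$$\Phi(s)=\ln(s/T)+ks+kmP(s),\qquad \Phi_N(s)=\Phi(s)-\ln N-(k-1)s/N.$$

Note that $P'=-P/(1+P)$.

*Choice of $N$.* Put $\zeta=e^{-k/2}$, $s_1=q/k\le\frac14$, and $s_2=(1+4\zeta)s_1\le s_1+\zeta$. On $[s_1,s_2]$ we have $P(s)\ge p$, and hence

$$\Phi'(s)\le\frac1s+k-\frac{kmp}{1+p}=\frac1s-\frac1{s_1}.$$

Using $u-\ln(1+u)\ge u^2/4$ on $[0,1]$, we obtain

$$\Phi(s_1)-\Phi(s_2)\ge4\zeta-\ln(1+4\zeta)\ge4e^{-k}. \tag{15}$$

Let $p_1=P(s_1)$, so that $p_1>p>1/(m-1)$. The function $(km-1)u-\ln u$ increases for $u\ge1/(m-1)$. Substituting $\ln T=h(p_1)+s_1$ gives

$$\begin{aligned}\Phi(s_1)&=\ln s_1+q-s_1+(km-1)p_1-\ln p_1\\&\ge\ln\big((m-1)s_1\big)+q-s_1+k\ >\ k+1.\end{aligned}$$

Consequently $\Phi_N(s_1)>0$ for $N=\lceil e^k\rceil$. Choose the largest integer $N$ with $\Phi_N(s_1)>0$. Then $N\ge e^k$, and

$$0<\Phi_N(s_1)\le\Phi_N(s_1)-\Phi_{N+1}(s_1)\le1/N\le e^{-k}.$$

By (15), $\Phi_N(s_2)<0$. Since $P\le T$, we also have $\ln N<\Phi(s_1)\le q+kmT-\ln T$.

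The function $\Phi_N$ tends to $-\infty$ at $0$ and to $+\infty$ at infinity. It therefore has roots $s_-<s_1$ and $s_+>s_2$.

With $k'=k-(k-1)/N>0$, the derivative $\Phi_N'(s)$ has the sign of

$$1+\frac1{P(s)}-\frac{kms}{1+k's}.$$

This function is convex, since $(1/P)'=1/(P(1+P))$ increases and the last fraction is concave. So $\{\Phi_N'\le0\}$ is an interval, and it meets $(s_1,s_2)$. It cannot contain $s_-$, as $\Phi_N(s_1)>0$, or $s_+$, as $\Phi_N(s_2)<0$. Hence $\Phi_N'(s_\pm)>0$.

*Stability.* Fix $s\in\{s_-,s_+\}$ and write $x=s/N$ and $P=P(s)$. The closed neighborhood of a point contains that of any adjacent satellite, as well as $km-1$ other satellites. Thus (3) gives $x\le Pe^{-(km-1)P}<1/k$.

By (1) and (2), minimizing over each $b_\ell$,

$$\begin{aligned}z^\top Hz&\ge\Big(\frac1x+1-k\Big)\|z_{\rm pt}\|^2+\sum_\ell\Big(a_\ell^2+2a_\ell b_\ell+\frac{1+P}{mP}\,b_\ell^2\Big)\\&\ge\Big(\frac1x+1-k\Big)\|z_{\rm pt}\|^2+\Big(1-\frac{mP}{1+P}\Big)\sum_\ell a_\ell^2\\&\ge\min\Big\{\frac1x+1-k,\ N\Phi_N'(s)\Big\}\,\|z_{\rm pt}\|^2.\end{aligned}$$

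The last step uses $0\le\sum_\ell a_\ell^2\le kN\|z_{\rm pt}\|^2$. Both entries of the minimum are positive. If $z_{\rm pt}=0$, then $z^\top Hz=(1+1/P)\|z\|^2$. So $H$ is positive definite. ∎

**Theorem 8 (The threshold is optimal).** *Let $\mu\ge25$ be an integer. For every $T$ with*

$$\ln T\ge\ln T^*(\mu)+e^{-\mu/2},$$

*some connected network with $\lambda_{\min}=-\mu$ has at least two stable equilibria.*

*Proof.* Apply Lemmas 1 and 7 with $k=m=\mu$ and the minimizer $q$ of (4). Lemma 3 ensures that $2\le q\le\mu/4$. ∎

One might expect longer-lived content to reinforce this multiplicity. On these networks it eventually removes it.

**Theorem 9 (Uniqueness returns).** *Each fixed network $\Gamma(k,m,N)$ has a unique equilibrium for all sufficiently large $T$.*

*Proof.* In any equilibrium, the satellites of a line $\ell$ have the same neighbors and hence a common effort $p_\ell$. Comparing closed neighborhoods gives $x_j\le p_\ell e^{-(m-1)p_\ell}<1$ for $j\in\ell$. It follows that $h(p_\ell)\ge\ln T-N$.

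As $T\to\infty$, all $p_\ell$ therefore tend to infinity and all point efforts tend to zero, uniformly over equilibria. Using (1), (2) and $d_i\ge1$ at the satellites,

$$z^\top Hz\ge\sum_{\text{points }j}\Big(\frac1{x_j}+1-k-(m-1)kN\Big)z_j^2.$$

For large $T$ this is positive unless $z_{\rm pt}=0$, in which case $z^\top Hz\ge\|z\|^2$. Lemma 2 applies. ∎

### 4.3 Effect of the maximum degree

The networks of Theorem 8 have degrees exponential in $\mu$. We now quantify the effect of excluding such degrees.

Let $T_c(\mu,\Delta)$ be the infimum of those $T$ at which some network with $\lambda_{\min}\ge-\mu$ and maximum degree at most $\Delta$ has more than one equilibrium. We allow real $\mu$ and $\Delta=\infty$.

**Theorem 10 (Bounded degrees).** *Let $K=\min\{\mu,\ln(\Delta/\mu)\}$. As $K\to\infty$,*

$$\ln\frac{T_c(\mu,\Delta)}{\hat T(\mu)}=\frac2{\sqrt K}+O\Big(\frac1K\Big),$$

*with an absolute implied constant.*

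*Proof.* It suffices to estimate $\ln(\mu T_c)$.

*Upper bound.* Take $m=\lfloor\mu\rfloor$, $k=\lfloor K-C_1\sqrt K\rfloor$ and $q=\sqrt k$, where $C_1$ is a constant. Choose $T$ to give equality in the hypothesis of Lemma 7. Since $mp=(1+1/q)(1+p)$,

$$\ln(\mu T)=2/\sqrt k+O(1/k)=2/\sqrt K+O(1/K).$$

Lemma 7 gives $\ln N\le\ln\mu+k+O(\sqrt k)$. The maximum degree is thus $k(N-1+m)\le\mu e^{k+O(\sqrt k)}$. For large enough $C_1$, this is at most $\mu e^K\le\Delta$. Lemma 1 gives $\lambda_{\min}\ge-\mu$.

*Lower bound.* If $K=\mu$, use Theorem 6 and (6). Otherwise $\Delta=\mu e^K$. Let $T\le e^\varepsilon/\mu$, where $\varepsilon=2/\sqrt K-C_0/K$ and $C_0$ is a positive constant chosen below. For large $K$ we have $0<\varepsilon<1$.

At any equilibrium, put $\xi_i=-\ln(\mu x_i)$, so that $g_i\le\varepsilon+\xi_i$. Let $R=\{i:\xi_i\le1/\sqrt K\}$. For $j\in S$,

$$\frac{g_j}{d_j-\mu}\le x_j\,\frac{\varepsilon+\xi_j}{1-e^{-\xi_j}}\le x_j(\varepsilon+\xi_j)\Big(1+\frac1{\xi_j}\Big)\le x_j(\xi_j+4).$$

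By (9), condition (11) holds with $c_i=x_i^{-1}\sum_{j\in S,\,j\sim i}x_j(\xi_j+4)$.

Put $L=K+\ln K$. In the last sum, the terms with $\xi_j>L$ total at most $(\Delta/\mu)e^{-L}(L+4)\le2$. Hence $x_ic_i\le(L+4)s_i+2$. Now set

$$q^2=\frac{L+4}{1-3/(2\sqrt K)}.$$

Then $q=\sqrt K+O(1)$ and $1+2q\le L+4$. For $i\in R$ we have $0\le g_i\le3/\sqrt K$, so $e^{-g_i}\le1-g_i(1-3/(2\sqrt K))$. The right side of (12), multiplied by $x_i$, is therefore at most

$$q^2e^{\varepsilon-g_i}+(L+4)g_i+2\le q^2e^\varepsilon+2.$$

The left side, multiplied by $x_i$, exceeds $(1+q)^2$. So (12) holds provided that

$$\varepsilon\le\ln(1+2/q-1/q^2)=2/\sqrt K+O(1/K).$$

This is true for large enough $C_0$. Lemmas 5 and 2 finish the proof. ∎

### 4.4 The exact threshold for regular networks

Points and satellites have different degrees. We show that unequal degrees are necessary to come close to $\hat T$. Define

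$$T_{\rm reg}(\mu)=\frac1\kappa\,e^{(\mu+1)/\kappa}=e^{\mu/(\mu-1)}\,\hat T(\mu).$$

We need one scalar inequality.

**Lemma 11.** *Let $M\ge1$, $\beta=e^{1-M}$, $0<t<M$ and $v=t/M$. If $b=\beta(e^t-1)-t$ is positive, then*

$$-\ln(1-v)-\beta v>(M/\beta)\,b.$$

*Proof.* Put $\nu=M-1$, $w=t-\nu\in(-\nu,1)$ and $\gamma=M/\beta\ge1$. Then

$$b=(e^w-w)-(e^{-\nu}+\nu).$$

Since $e^w-w$ decreases on $(-\infty,0]$, the condition $b>0$ forces $w>0$. It also gives $\nu<e-1$, so $\gamma<e^e<16$.

We have $1-v=(1-w)/M$, and

$$b+t=e^w-e^{-\nu}\le e^w-1+\ln M,\qquad \gamma b+\beta v=(b+t)+(\gamma-1)(b-\beta v).$$

It therefore suffices to show that

$$E(w):=-\ln(1-w)-(e^w-1)>(\gamma-1)(b-\beta v). \tag{16}$$

The function $E$ is positive and increasing on $(0,1)$. Using $v\ge w$ and $\nu+(1+w)e^{-\nu}\ge1+\ln(1+w)$, we get

$$b-\beta v\le J(w):=e^w-1-w-\ln(1+w).$$

The function $J$ is convex, with $J(0)=0$, $J(0.9)<0$ and $J(1)<0.03$. For $w\le0.9$, the right side of (16) is thus nonpositive. For $w>0.9$, it is below $0.45$, whereas $E(w)>E(0.9)>0.8$. ∎

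**Theorem 12 (Regular networks).** *On a regular network of any degree with $\lambda_{\min}=-\mu<-1$, the symmetric equilibrium is the only equilibrium whenever $T\le T_{\rm reg}(\mu)$. For integer $\mu\ge2$, every $\mu$-regular bipartite network has more than one equilibrium whenever $T>T_{\rm reg}(\mu)$.*

*Proof.* Let the degree be $D\ge\mu$, and suppose $T\le T_{\rm reg}$. The symmetric effort $\bar x$ solves $\ln\bar x+(D+1)\bar x=\ln T$, so $\beta:=\kappa\bar x\le1$. Put $M=1-\ln\beta$ and $\rho=D/\mu$. Since $2-\beta\le M$,

$$D\bar x\le M+\frac{2-\beta}\kappa\le\frac{M\mu}\kappa,\qquad\text{and hence}\qquad1\le\rho\le\frac M\beta. \tag{17}$$

Let $x$ be any equilibrium. Set $f_i=x_i-\bar x$ and $u_i=h(x_i)-h(\bar x)$, so that $Af=-u$. The spectrum of $A$ lies in $[-\mu,D]$, which gives

$$0\le f^\top(A+\mu I)(DI-A)f=\sum_i(\mu f_i-u_i)(Df_i+u_i). \tag{18}$$

We show that, in this sum, the users below $\bar x$ outweigh those above it.

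*Users below $\bar x$.* For $0\le\sigma<\bar x$, let

$$\omega(\sigma)=-\ln(1-\sigma/\bar x)-\kappa\sigma,\qquad\psi(\sigma)=\omega(\sigma)\big(\omega(\sigma)+(\mu+D)\sigma\big).$$

As $\kappa\bar x\le1$, both functions are increasing, convex, and positive for $\sigma>0$. A user with $f_j=-\sigma\le0$ contributes $-\psi(\sigma)$ to (18).

Write $f_j^-=\max\{-f_j,0\}$. If $f_i>0$, then $0<u_i/D\le D^{-1}\sum_{j\sim i}f_j^-<\bar x$. Jensen's inequality, regularity and (18) now give

$$\sum_{i:f_i>0}\psi(u_i/D)\le\sum_j\psi(f_j^-)\le\sum_{i:f_i>0}(\mu f_i-u_i)(Df_i+u_i). \tag{19}$$

*Users above $\bar x$.* We claim that each term on the left of (19) strictly exceeds the corresponding term on the right. Fix $i$ with $f_i>0$, and let $b=\mu f_i-u_i$. The claim is clear if $b\le0$.

Otherwise put $t=\ln(x_i/\bar x)$. Then $b=\kappa f_i-t=\beta(e^t-1)-t>0$, so $u_i=t+f_i>t\mu/\kappa$. By (17),

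$$\frac tM<\frac{u_i}{D\bar x}<1.$$

Lemma 11 and the monotonicity of $\omega$ give $\omega(u_i/D)>(M/\beta)b\ge\rho b$. Therefore

$$\psi(u_i/D)>\rho b\big(\rho b+(1+1/\rho)u_i\big)\ge b\big(\rho b+(\rho+1)u_i\big)=b\,(Df_i+u_i),$$

as claimed. So (19) forces $f\le0$. Then $u=-Af\ge0$, and since $u_i$ has the sign of $f_i$, we conclude that $f=0$.

*Sharpness.* Let the network be $\mu$-regular and bipartite, and let $T>T_{\rm reg}$. Then $\bar x>1/\kappa$. The map $\varphi(x)=W(Te^{-\mu x})$ has slope $-\mu\bar x/(1+\bar x)<-1$ at its fixed point $\bar x$. The bounded map $\varphi\circ\varphi$ thus has another fixed point $x'>\bar x$. Assigning $x'$ to one side and $\varphi(x')$ to the other gives a second equilibrium. ∎

Table 1 compares the thresholds at $\mu=70$, the value that [1] reports for its New York Times graph.

| Undirected networks with $\lambda_{\min}=-70$ | Threshold | Shelf life | Room for improvement |
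|---|---|---|---|
| All, by [1] | $\hat T$ | 7.28 min | About 12.5% |
| All, by Theorems 6 and 8 | $\approx T^*$ | 8.19 min | Below one part in $10^{15}$ |
| Regular, by Theorem 12 | $T_{\rm reg}$ | 12.08 min | None |

*Table 1: Guaranteed ranges of uniqueness for $\alpha=1$ and a time unit of one hour.*

## 5. Related Work

Three lines of research bear on these results.

**(1) Uniqueness in network public goods games.** Bramoullé and Kranton [2] introduced the network model with linear costs. Bramoullé, Kranton and D'Amours [3] identified the role of the least eigenvalue, and Allouch [4] extended their condition to nonlinear best responses.

The closest work is [1], which applies Allouch's condition. The model, the Lambert best response, the symmetric equilibrium and $\hat\tau$ all come from it. The sharpness step of Theorem 12 uses the same slope calculation as its instability argument. That argument concerns simultaneous updates on symmetric graphs, so it does not conflict with Theorem 9.

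Parise and Ozdaglar [5] and Cheng, Deng and Ma [6] give sufficient conditions for broader classes of games, using derivative bounds that hold over the whole strategy space. Our improvement comes from using the equilibrium equation, which ties the slope of a user's response to what she receives. For linear costs, Naghizadeh and Liu [7] give a P-matrix condition that is necessary and sufficient when payoff parameters may vary. Here payoffs are fixed and identical, and only the graph varies.

**(2) Spectral conditions in related models.** Equation (3) resembles the mean-field equation of the hard-core model. Chen, Chen, Chen, Yin and Zhang [8] prove rapid mixing for that model at fugacity at most $(1-\delta)/(\mu-1)$, a close analogue of $\hat T$. Wang [10] gives sharp spectral thresholds for logit fixed points. Neither result determines the threshold for (3).

**(3) Methods.** Counting equilibria by their indices is classical; see Kolstad and Mathiesen [9]. Attaching large cliques while controlling the least eigenvalue goes back to Hoffman [11] and was developed by Woo and Neumaier [12]. Definition 1 is in that tradition. The sum-of-squares bound in Lemma 1 and the matrix inequality behind (18) are standard devices of spectral graph theory.

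## 6. Conclusion

For general undirected networks, the guarantee of Ramachandran and Chaintreau has the correct leading term as $\mu$ grows. It can be improved by a relative amount of order $\mu^{-1/2}$ and no more. For integer $\mu\ge25$, formula (4) gives the optimum up to exponentially small error. Regularity improves the guarantee by a constant factor, with no restriction on the degree. The extremal networks also show that the shelf lives with a unique equilibrium need not form an interval.

We have not determined the optimum for irregular networks with $\mu<25$. For large non-integer $\mu$, Theorem 10 determines it only up to a relative error $O(1/\mu)$. Our proofs also use the symmetry of the adjacency matrix throughout, so directed follower networks will need a different argument.

## References

[1] A. Ramachandran and A. Chaintreau. Who contributes to the knowledge sharing economy? *ACM COSN*, 2015. arXiv:1508.06911.

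[2] Y. Bramoullé and R. Kranton. Public goods in networks. *Journal of Economic Theory* 135, 2007.

[3] Y. Bramoullé, R. Kranton and M. D'Amours. Strategic interaction and networks. *American Economic Review* 104, 2014.

[4] N. Allouch. On the private provision of public goods on networks. *Journal of Economic Theory* 157, 2015.

[5] F. Parise and A. Ozdaglar. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. *Games and Economic Behavior* 114, 2019. arXiv:1712.08277.

[6] Y. Cheng, X. Deng and Y. Ma. Networked digital public goods games with heterogeneous players and convex costs. *ACM Web Conference*, 2025. arXiv:2502.01001.

[7] P. Naghizadeh and M. Liu. Provision of public goods on networks: On existence, uniqueness, and centralities. arXiv:1604.08910, 2016.

[8] X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406, 2025.

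[9] C. D. Kolstad and L. Mathiesen. Necessary and sufficient conditions for uniqueness of a Cournot equilibrium. *Review of Economic Studies* 54, 1987.

[10] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

[11] A. J. Hoffman. On graphs whose least eigenvalue exceeds $-1-\sqrt2$. *Linear Algebra and its Applications* 16, 1977.

[12] R. Woo and A. Neumaier. On graphs whose smallest eigenvalue is at least $-1-\sqrt2$. *Linear Algebra and its Applications* 226–228, 1995.
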